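# The Number of Rounds Needed to Test Juntas under Arbitrary Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier is a $k$-junta if it depends on at most $k$ of its features. When features are independent, this property can be tested with a single batch of $\mathrm{poly}(k/\varepsilon)$ queries. When the data distribution is arbitrary, polynomially many queries suffice if they are asked one after another, but a single batch must be exponentially large. Bshouty asked for the least number of batches, or rounds, that allows a polynomial number of queries.

We show that the answer is $\Theta\big(1+(k/\log(k/\varepsilon))^{1/3}\big)$. More generally, testing in $r$ rounds costs $2^{\Theta(k/r^3)}$ queries, up to a factor polynomial in $k/\varepsilon$. Our tester gradually adds noise to the data and freezes the noise level of each feature that it finds to be relevant.

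The matching lower bound already holds with $4k$ features. It also holds for a fixed distribution known to the tester, namely the uniform distribution on the solutions of a system of parity constraints.

## 1 Introduction

Many questions about a trained model concern the features that it uses. One of the simplest is whether a small number of features accounts for its decisions. When the model is a black box, this is the problem of *junta testing*: distinguish functions of at most $k$ features from functions that are $\varepsilon$-far from all such functions, at a cost independent of the total number $n$ of features. Since a model can be evaluated on many inputs in parallel, the number of rounds of queries is a natural measure of efficiency alongside their total number [9].

Earlier work can be divided according to how distance is measured. Under the uniform distribution, Fischer et al. [13] showed that one round of $\mathrm{poly}(k/\varepsilon)$ queries is enough. For constant $\varepsilon$, the optimal cost is $\tilde\Theta(k^{3/2})$ with one round [3, 12] and $\Theta(k\log k)$ with unrestricted rounds [4, 18].

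Real features, however, satisfy constraints, and uniformly random inputs need not resemble the data. The *distribution-free* model [14] therefore measures distance under an unknown distribution from which the tester receives samples. In this model, Chen, Liu, Servedio, Sheng and Xie [11] gave a tester of cost $\tilde O(k^2)/\varepsilon$ and proved that one round requires cost $\Omega(2^{k/3})$ (see also [7]). Bshouty [6] reduced the adaptive cost to $\tilde O(k/\varepsilon)$. Later work addressed one-sided error [19], quantum queries [2] and small $\varepsilon$ [8].

The testers of [6, 11] discover relevant features one at a time, so they can take $k$ rounds or more. Bshouty [6, Section 4] asked for the minimum number of rounds compatible with cost $\mathrm{poly}(k/\varepsilon)$. To our knowledge, even two rounds had not been ruled out, and no polynomial tester with $o(k)$ rounds was known.

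We answer this question by determining the trade-off between rounds and cost. Two examples show the issues involved. The first shows that, under constraints, a feature can account for all decisions without appearing influential.

**Example 1.** Suppose that all $n$ features are copies of one fair bit and that $f$ is their majority, with $n$ odd and much larger than $k$. On the data, $f$ coincides with the first feature. Yet changing fewer than $n/2$ features of a data point never changes the output. Moreover, under the uniform distribution, $f$ is almost $1/2$-far from every $k$-junta.

A natural strategy is to move gradually from a data point towards a random point, record the features that change the output, and start again with those features held at their original values. The second example shows why this can be slow and suggests a remedy.

**Example 2.** The relevant features form a sequence of groups of size $t$, with $t$ large, and the data point is $0$. The output is $0$ exactly when the first group containing a $1$ contains at least $t/4$ ones.

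Flip all features independently at some rate. A later group matters only if the first group is untouched while a later one is heavily perturbed. Whatever the rate, this is exponentially unlikely in $t$. Once the first group is found and reset to $0$, the second group plays the same role, so the strategy finds one group per round.

If instead a little noise is *left* on the first group, the output stays $1$ whatever happens to the other features.

Section 2 fixes the model and lists the known results that we use. Section 3 turns the remedy of Example 2 into a search procedure, and Section 4 builds a tester from it. Section 5 proves the two lower bounds and states the resulting trade-off. Sections 6 and 7 contain a discussion and our conclusions.

## 2 Preliminaries

A classifier is a function $f:\{0,1\}^n\to\{0,1\}$. A feature is *relevant* if flipping it changes $f$ at some point, and $f$ is a *$k$-junta* if it has at most $k$ relevant features. Given a distribution $D$ on $\{0,1\}^n$, we say that $f$ is *$\varepsilon$-far* if $\Pr_{x\sim D}[f(x)\ne g(x)]\ge\varepsilon$ for every $k$-junta $g$. Throughout, $k\ge2$ and $0<\varepsilon\le1/3$.

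**Definition 1.** An *$r$-round tester* first draws independent labelled samples $(x,f(x))$ with $x\sim D$. It then submits at most $r$ batches of queries to $f$. Each batch may depend on the tester's coins, the samples and all earlier answers. For every $D$, the tester must accept every $k$-junta, and reject every $\varepsilon$-far classifier, with probability at least $2/3$. Its *cost* is the worst-case total number of samples and queries.

The case $r=1$ is the non-adaptive model of [11]. Queries need not lie in the support of $D$.

Besides the Chernoff and Hoeffding bounds, we use three known results.

- **(R1)** There is a one-round tester of cost $2^{O(k)}/\varepsilon$. This follows from the work of Halevy and Kushilevitz [16], as observed in [11].
- **(R2)** There is a non-adaptive procedure with $O(1)$ queries that always accepts a $1$-junta. It rejects with probability at least $2/3$ any function at uniform distance at least $1/10$ from all $1$-juntas [13].
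- **(R3)** Suppose that $z:\mathbb F_2^m\to\mathbb F_2$ violates $z(\alpha+\beta)=z(\alpha)+z(\beta)$ for a fraction $\mu$ of the pairs $(\alpha,\beta)$. Then $z$ is within relative Hamming distance $\mu$ of a linear function [1, 5].

A *literal* is a feature or its negation. The *literal test* on a function $g$ runs (R2) and also checks that $g(y)\ne g(\bar y)$, where $y$ is uniform and $\bar y$ is its complement. A literal always passes.

A function at uniform distance at least $1/10$ from all literals fails with probability at least $2/3$. Indeed, either (R2) applies, or the function is within $1/10$ of a constant and fails the second check with probability at least $4/5$.

## 3 Finding Relevant Features in Few Rounds

In this section we look for a way to randomize almost all features of a data point while preserving its label. Fix an integer $T\ge1$.

### 3.1 Noise levels and walks

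As in [13], we assign each feature independently and uniformly to one of $m=10k^2$ *blocks* $B_1,\dots,B_m$. The partition *separates* $f$ if no block contains two relevant features. It separates a given $k$-junta with probability at least $1-\binom k2/m\ge19/20$.

We use the noise rates
$$p_j=\frac{j^2}{2T^2},\qquad j=0,\dots,T,$$
which increase from $0$ to $1/2$.

**Definition 2.** A *state* consists of a level $j\in\{0,\dots,T\}$, a set $A\subseteq\{1,\dots,m\}$ of *frozen* blocks, and a rate $\rho_i$ for each $i\in A$.

Draw $x\sim D$ and obtain $z$ by flipping its features independently, with probability $\rho_i$ in each frozen block $B_i$ and probability $p_j$ elsewhere. The *error* of the state is $\Pr[f(z)\ne f(x)]$.

To *freeze* a block $i$ is to add it to $A$ with $\rho_i=p_j$, where $j$ is the current level.

Freezing does not change the distribution of $(x,z)$, so it does not change the error. Raising the level may do so. We examine its effect one block at a time.

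**Definition 3.** In a state with $j<T$, a *walk* is a sequence $z^0,\dots,z^m$ generated as follows. Draw $x\sim D$ and independent uniform numbers $\xi_1,\dots,\xi_n\in[0,1]$. The point $z^h$ is obtained from $x$ by flipping each feature $\ell\in B_i$ for which $\xi_\ell$ is smaller than
$$\begin{cases}\rho_i&\text{if } i\in A,\\ p_{j+1}&\text{if } i\notin A\text{ and } i\le h,\\ p_j&\text{if } i\notin A\text{ and } i>h.\end{cases}$$
The walk *catches* block $h$ if $f(z^{h-1})\ne f(z^h)$. In this case $z^h$ is a *witness* for $h$.

The points $z^{h-1}$ and $z^h$ differ only inside $B_h$, and they are equal when $h\in A$. A caught block is therefore unfrozen and contains a relevant feature. All points of a walk can be queried in one round.

### 3.2 The effect of freezing a few blocks

Freezing blocks changes the distribution of the walk, so a block that was rarely caught may become easy to catch. The next proposition shows that this requires freezing many blocks at once.

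**Proposition 1.** *Suppose that the partition separates $f$. Consider a state with $j<T$, a set $A'$ of unfrozen blocks and a block $h\notin A\cup A'$. Let $\pi_h$ and $\pi'_h$ be the probabilities that a walk catches $h$ before and after freezing $A'$, respectively. Then*
$$\pi'_h\le e^{2|A'|/T^2}\sqrt{\pi_h}.$$

*Proof.* Whether $h$ is caught is determined by the following mutually independent variables:

- the sample $x$;
- the numbers $\xi_\ell$ for $\ell\in B_h$;
- for each relevant feature outside $B_h$, the bit indicating whether it is flipped in $z^h$.

Let $P$ and $P'$ be their joint laws before and after freezing. The only factors that differ are the flip bits of relevant features in blocks $i\in A'$ with $i<h$. By separation, there are at most $|A'|$ of them. Each has mean $p_{j+1}$ under $P$ and mean $p_j$ under $P'$.

For one such bit, the second moment of the likelihood ratio under $P$ is
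$$\frac{p_j^2}{p_{j+1}}+\frac{(1-p_j)^2}{1-p_{j+1}}
=1+\frac{(p_{j+1}-p_j)^2}{p_{j+1}(1-p_{j+1})}\le1+\frac4{T^2}.$$
Here we used $p_{j+1}-p_j\le(j+1)/T^2$ and $p_{j+1}(1-p_{j+1})\ge(j+1)^2/(4T^2)$.

By independence, $\mathbb E_P[(dP'/dP)^2]\le e^{4|A'|/T^2}$. If $E$ is the event that $h$ is caught, the Cauchy–Schwarz inequality gives
$$\pi'_h=\mathbb E_P\Big[\mathbf 1_E\,\frac{dP'}{dP}\Big]\le\sqrt{\pi_h}\;e^{2|A'|/T^2}.\qquad\square$$

Reusing noisy queries at nearby distributions through a bounded likelihood ratio is a familiar idea. It plays a similar role in the parallel convex optimization algorithms of Carmon et al. [10].

### 3.3 The search procedure

Set
$$\lambda=\Big(\frac{\varepsilon}{4kT}\Big)^2e^{-4k/T^3},\qquad N=\Big\lceil\frac{\ln(40kT)}{\lambda}\Big\rceil.$$
The *search* draws the partition and starts with $j=0$ and $A=\emptyset$. While $j<T$, it performs the following round.

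1. Query $N$ independent walks, using fresh samples. Let $A'$ be the set of caught blocks.
2. Freeze every block $i\in A'$ and store a witness $w^i$ for it. Reject if $|A|>k$.
3. If $|A'|\le k/T$, increase $j$ by one.

**Proposition 2.** *The search takes at most $2T-1$ rounds. If $f$ is a $k$-junta, it never rejects. In that case, with probability at least $9/10$, the partition separates $f$ and the final state has error at most $\varepsilon/4$.*

*Proof.* The search stops after $T$ rounds with $|A'|\le k/T$. It also stops after $T$ rounds with $|A'|>k/T$, since these freeze more than $k$ blocks. This proves the bound on the number of rounds.

Let $f$ be a $k$-junta. At most $k$ blocks contain a relevant feature, and only these can be caught. Hence the search does not reject.

Condition on the history before a round. A block with $\pi_h\ge\lambda$ escapes all $N$ walks with probability at most $e^{-N\lambda}\le1/(40kT)$. There are at most $k$ such blocks in each of at most $2T$ rounds. Thus, with probability at least $19/20$, every block left uncaught in a round has $\pi_h<\lambda$ in that round. Assume that this happens and that the partition separates $f$. Both hold with probability at least $9/10$.

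The initial error is zero, and it can change only in step 3. Consider a round in which the level increases, and take a walk in the state reached after step 2. Then $\Pr[f(z^0)\ne f(x)]$ is the error before step 3, and $\Pr[f(z^m)\ne f(x)]$ is the error after it. The increase is therefore at most $\sum_h\pi'_h$.

At most $k$ terms of this sum are non-zero, and each concerns a block left uncaught in the round. Proposition 1 holds for every set $A'$, so it applies to the set actually found. As $|A'|\le k/T$, the increase is at most
$$k\,e^{2k/T^3}\sqrt\lambda=\frac{\varepsilon}{4T}.$$
The level increases $T$ times, which gives the result. $\square$

## 4 From Relevant Blocks to a Tester

A small final error does not yet show that $f$ is close to a junta, because a block contains many features. We must check that a single feature from each frozen block suffices. For this we use the technique of [6, 11], which manipulates the relevant feature of a block without identifying it.

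Suppose that the search ends without rejecting, so that $j=T$ and $|A|\le k$. For $i\in A$, define $g_i:\{0,1\}^{B_i}\to\{0,1\}$ by fixing all features of $f$ outside $B_i$ to their values in $w^i$. Let $R=\lceil36/\varepsilon\rceil$, and let $H$ be the least odd integer with $H\ge6\ln(20kR)$. The *verification* takes two rounds.

1. Run the literal test on every $g_i$, and reject if one fails. In the same round, prepare $R$ independent trials. For each trial and each $i\in A$, draw a uniform $u^i\in\{0,1\}^{B_i}$. Let $b_i$ be the majority of $H$ values $g_i(y)\oplus g_i(y\oplus u^i)$, for independent uniform points $y$.
2. For each trial, construct a mask $v\in\{0,1\}^n$. For each $i\in A$, draw a bit $\zeta_i$ of mean $\rho_i$. On $B_i$, let $v$ equal $u^i$ if $b_i=\zeta_i$, and the complement of $u^i$ otherwise. On the unfrozen blocks, let $v$ be uniform. Take a fresh sample $x$ and query $f(x\oplus v)$. The trial *fails* if $f(x\oplus v)\ne f(x)$.

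The tester accepts if fewer than $\varepsilon R/2$ trials fail.

**Theorem 1.** *For every integer $T\ge1$, there is a $(2T+1)$-round tester of cost*
$$O\big(k^4T^3\varepsilon^{-2}\log(2kT)\;e^{4k/T^3}\big).$$
*Consequently, for an absolute constant $C$ and every $r\ge1$, there is an $r$-round tester of cost at most $C(k/\varepsilon)^6\,2^{Ck/r^3}$.*

*Proof.* Run the search and then the verification. All samples can be drawn in advance and left unread until needed. The search costs at most $2TN(m+2)$ and the verification costs $O(kRH)$, which gives the stated cost. The number of rounds follows from Proposition 2.

We first describe the masks. Suppose that each $g_i$ is within uniform distance $1/10$ of a literal on some feature $\tau(i)\in B_i$. Call a mask *ideal* if it is constructed using $u^i_{\tau(i)}$ in place of $b_i$. An ideal mask has $v_{\tau(i)}=\zeta_i$. Its other coordinates are uniform and independent of each other and of the $\zeta_i$, because the decision to complement $u^i$ depends only on $u^i_{\tau(i)}$ and $\zeta_i$.

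*Completeness.* Let $f$ be a $k$-junta, and assume the event of probability $9/10$ in Proposition 2. Each $g_i$ is non-constant and has at most one relevant feature. It is therefore a literal on the relevant feature of $B_i$. All literal tests pass and all masks are ideal.

Since $p_T=1/2$, a mask flips the relevant features with exactly the law prescribed by the final state. Each trial thus fails with probability at most $\varepsilon/4$. By the Chernoff bound, the tester rejects with probability at most $e^{-\varepsilon R/12}<1/20$. Overall, it accepts with probability at least $17/20$.

*Soundness.* Let $f$ be $\varepsilon$-far, and condition on any non-rejecting outcome of the search. If some $g_i$ is at distance at least $1/10$ from all literals, the tester rejects with probability at least $2/3$.

Otherwise the features $\tau(i)$ are defined. Given $u^i$, each vote for $b_i$ differs from $u^i_{\tau(i)}$ with probability at most $1/5$. By Hoeffding's bound, all masks coincide with their ideal versions except with probability $kRe^{-0.18H}\le1/20$.

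Let $I=\{\tau(i):i\in A\}$. For an ideal mask, the pair $(x,x\oplus v)$ has the same law as $(x,(x_I\oplus\zeta,u))$, where $u$ is an independent uniform assignment to the features outside $I$. For fixed $\zeta$ and $u$, the function $x\mapsto f(x_I\oplus\zeta,u)$ is a $k$-junta. Hence each ideal trial fails with probability at least $\varepsilon$.

Fewer than $\varepsilon R/2$ ideal trials fail with probability at most $e^{-\varepsilon R/8}<1/20$. So the tester rejects with probability at least $9/10$.

For the last statement, use (R1) when $r\le2$. When $r\ge3$, take $T=\min\{\lfloor(r-1)/2\rfloor,\lceil k^{1/3}\rceil\}$. Then $T^3\le8k$ and $4k/T^3\le4+256k/r^3$. $\square$

## 5 How Constraints Force Many Rounds

We now show that the exponent $k/r^3$ is optimal, first for unknown constraints and then for known constraints.

Both proofs compare two random instances. In the *positive* instance, $f$ is a $k$-junta. In the *negative* instance, $D$ is uniform on a set $S$ whose points have independent fair labels. There are at most $n^k2^{2^k}$ juntas on $k$ features. By Hoeffding's bound, the negative instance is therefore $1/3$-far except with probability
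$$n^k\,2^{2^k}e^{-|S|/18}.\tag{1}$$

When (1) is at most $1/100$, the acceptance probabilities of a tester on the two instances differ by at least $1/3-1/100>2/7$. By averaging, we can fix its coins while preserving this difference. We will construct an *ideal run* whose transcript is within total variation distance $\Delta$ of both real transcripts. It then follows that $\Delta>1/7$.

### 5.1 Gates that reveal one layer per round

We use random layers with increasing thresholds. This device goes back to the lower bound of Karp, Upfal and Wigderson [17] for finding a basis of a matroid in parallel.

**Definition 4.** Let $\Omega$ be a finite non-empty set, let $t\ge1$, and put $\delta=1/(60r)$. A *gate* consists of independent layers $L_1,\dots,L_r$, each a sequence of $t$ independent uniform elements of $\Omega$.

A set $V\subseteq\Omega$ *passes* layer $j$ if at most $2j\delta t$ entries of $L_j$ belong to $V$. We write $G_i(V)=1$ if $V$ passes layers $1,\dots,i$, and $G_i(V)=0$ otherwise.

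The set $V$ is *regular for round $i$* if

- $G_r(V)=G_i(V)$, and
- $G_i(V)=1$ implies $|V|\le|\Omega|/20$.

In our applications, $V$ is the set of constraints violated by a query. For a regular set, the later layers are invisible and the gate opens only if few constraints are violated.

**Proposition 3.** *Suppose that at most $q$ sets are chosen over $r$ rounds. Suppose also that the sets of round $i$ are determined by $L_1,\dots,L_{i-1}$ and by randomness independent of the gate. Then all sets are regular for their rounds, except with probability at most $2q\eta$, where $\eta=e^{-t/(1800r^2)}$.*

*Proof.* We may assume $\eta\le1/2$. Condition on the information that determines a set $V$ of round $i$. The layers $L_i,\dots,L_r$ are independent of this information. Let $\mu=|V|/|\Omega|$.

If $\mu>(2i+1)\delta$, then by Hoeffding's bound $V$ passes layer $i$ with probability at most $e^{-2\delta^2t}=\eta$. If it does not pass, then $G_i(V)=G_r(V)=0$ and $V$ is regular.

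If $\mu\le(2i+1)\delta$, then $\mu\le3r\delta=1/20$. So $V$ is regular provided that it passes all layers after the $i$-th. It fails layer $i+l$ with probability at most $\eta^{(2l-1)^2}\le\eta^l$, and $\sum_{l\ge1}\eta^l\le2\eta$.

The expected number of irregular sets is thus at most $2q\eta$. $\square$

### 5.2 Unknown constraints on few features

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all $r\ge1$ and $n\ge4k$, every $r$-round tester with $\varepsilon=1/3$ has cost at least $c\,2^{ck/r^3}$.*

*Proof.* By decreasing $c$, we may assume that $k/r^3$ exceeds a large constant. Let $q$ be the cost of the tester.

*The instances.* Write a point as $(a,u)$. The *anchor* $a$ consists of the first $b=\lfloor k/2\rfloor$ features, and $u$ assigns the set $\Omega$ of remaining features. Draw a gate on $\Omega$ with $t=\lfloor k/(2r)\rfloor$. Let $J$ be the set of features occurring in its layers, so that $|J|\le k/2$.

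Choose a maximal set $E\subseteq\{0,1\}^\Omega$ of vectors that vanish on $J$ and have pairwise Hamming distances greater than $|\Omega|/10$. A Hamming ball of radius $|\Omega|/10$ has at most $2^{0.47|\Omega|}$ points. Hence
$$|E|\ge2^{0.53|\Omega|-|J|}\ge2^{0.53n-0.765k}\ge2^{n/3}.$$

Independently, draw a uniform subset $K\subseteq\{0,1\}^b$ of size $M=\lceil2^{b/2}\rceil$. Also draw an independent uniform $w(a)\in\{0,1\}^\Omega$ for each anchor $a$. In both instances, $D$ is uniform on
$$S=\{(a,w(a)\oplus e):a\in K,\ e\in E\}.$$

Identify a vector in $\{0,1\}^\Omega$ with the set of its non-zero coordinates. Let $e(a,u)$ be an element of $E$ nearest to $u\oplus w(a)$, with ties broken by a fixed rule. For uniformly random Boolean functions $\gamma$ and $\Gamma$, define
$$f^+(a,u)=\mathbf 1[a\in K]\;G_r(u\oplus w(a))\;\gamma(a),$$
$$f^-(a,u)=\mathbf 1[a\in K]\;G_r(u\oplus w(a))\;\Gamma(a,e(a,u)).$$

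The function $f^+$ depends only on the anchor and on $J$, so it is a $k$-junta. The gate is open at every point of $S$, so $f^-$ gives these points independent fair labels. As $|S|\ge2^{n/3}$ and $2^k\le2^{n/4}$, expression (1) is at most $1/100$.

*The ideal run.* We may assume $q\le M$, since otherwise the theorem holds. The anchors of the samples are distinct except with probability $q^2/M$. Condition on this event, in either instance.

Each sample $(a^s,u^s)$ then uses a different vector $w(a^s)$. Consequently:

- the anchors $a^s$ form a uniform tuple of distinct strings;
- the vectors $u^s$ are independent and uniform;
- the labels $y^s$ are independent fair bits.

These three families are independent of one another and of the gate. Given all of them and the gate, the rest of $K$ is a uniform subset, of the appropriate size, of the unsampled anchors.

In the ideal run, the tester receives these labelled samples. A query $(a,u)$ in round $i$ is answered by $G_i(u\oplus u^s)\,y^s$ if $a=a^s$ for some $s$, and by $0$ otherwise. The law of this run is the same for both instances.

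*Comparison.* The ideal run does not use the unsampled part of $K$. It therefore queries an anchor in that part with probability at most $qM/2^b$. Its queries in round $i$ depend on the gate only through $L_1,\dots,L_{i-1}$. By Proposition 3, all the sets $u\oplus u^s$ that it uses are regular, except with probability $2q\eta$.

Suppose that neither exception occurs. We claim that every ideal answer is the true value. This is immediate for a query with an unsampled anchor.

Consider a query $(a^s,u)$ in round $i$. Write $u^s=w(a^s)\oplus e^s$ with $e^s\in E$. Since $e^s$ vanishes on $J$,
$$G_r(u\oplus w(a^s))=G_r(u\oplus u^s)=G_i(u\oplus u^s).$$
If this value is $0$, both the true and the ideal answer are $0$. If it is $1$, regularity places $u\oplus w(a^s)$ within distance $|\Omega|/20$ of $e^s$. Then $e(a^s,u)=e^s$, and the true value is $y^s$ in either instance. This proves the claim.

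By induction on the rounds, the real and ideal runs coincide. We conclude that
$$\frac17<\frac{q^2}M+\frac{qM}{2^b}+2q\,e^{-t/(1800r^2)}.$$
Both $M$ and $2^b/M$ are $2^{\Omega(k)}$, and $t\ge k/(4r)$. The bound on $q$ follows. $\square$

### 5.3 Known parity constraints

In Theorem 2, the tester does not know the support of $D$. We now show that complete knowledge of $D$ does not remove the need for many rounds.

Index $n=4^k$ features by the elements of $F=\mathbb F_2^{2k}$, and impose the constraints
$$x_{\alpha+\beta}=x_\alpha\oplus x_\beta\qquad(\alpha,\beta\in F).$$
The solutions form the Hadamard code. They are the points $x^a$, for $a\in F$, given by $x^a_\alpha=\langle a,\alpha\rangle$. Let $D_k$ be the uniform distribution on these points.

On this support, our positive instance is a random function of a few random linear forms, as in the lower bound of Gopalan et al. [15] for testing Fourier dimension. The gate and an error-correcting decoder prevent queries outside the support from revealing these forms.

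**Theorem 3.** *There is an absolute constant $c>0$ such that every $r$-round tester with $\varepsilon=1/3$ has cost at least $c\,2^{ck/r^3}$, even if it is only required to be correct for $D=D_k$.*

*Proof.* Again assume that $k/r^3$ is large, and let $q$ be the cost of the tester.

*The instances.* Draw a gate on $\Omega=F^2$ with $t=\lfloor k/(6r)\rfloor$. For a point $z$, let $V(z)$ be the set of pairs $(\alpha,\beta)$ whose constraint it violates. Then $G_r(V(z))$ depends on at most $3rt\le k/2$ features of $z$. Let $a(z)$ index a solution nearest to $z$, with ties broken by a fixed rule.

Put $s=\lfloor k/4\rfloor$ and $d=\lfloor s/50\rfloor$. Fix vectors $\sigma_1,\dots,\sigma_s\in\mathbb F_2^d$ such that every non-zero $v\in\mathbb F_2^d$ has $\langle v,\sigma_l\rangle=1$ for more than $2s/5$ indices $l$. Such vectors exist, because a uniform choice fails with probability at most $2^de^{-s/50}<1$.

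Draw a uniform linear map $\Phi:\mathbb F_2^d\to F$ and independent uniform $\beta_1,\dots,\beta_s\in F$. Let $\mathrm{Dec}(z)$ be the first vector $v\in\mathbb F_2^d$ that satisfies the largest number of the equations
$$\langle v,\sigma_l\rangle=z_{\beta_l}\oplus z_{\beta_l+\Phi\sigma_l},\qquad l=1,\dots,s.$$
The decoder reads at most $2s\le k/2$ features.

Fix a point $z$ within relative distance $1/20$ of $x^a$. Given $\Phi$, the vector $\Phi^{\mathsf T}a$ violates these equations independently, each with probability at most $1/10$. Except with probability $e^{-s/50}$, it violates at most $s/5$ of them. In that case, by the choice of the $\sigma_l$, every other vector violates more than $s/5$. Thus
$$\Pr[\mathrm{Dec}(z)\ne\Phi^{\mathsf T}a]\le e^{-s/50}.\tag{2}$$

For uniformly random Boolean functions $\gamma$ on $\mathbb F_2^d$ and $\Gamma$ on $F$, define
$$f^+(z)=G_r(V(z))\,\gamma(\mathrm{Dec}(z)),\qquad f^-(z)=G_r(V(z))\,\Gamma(a(z)).$$
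The function $f^+$ is a $k$-junta. The function $f^-$ gives independent fair labels to the $4^k$ solutions, so (1) is at most $1/100$.

*The ideal run.* A sample $x^a$ is labelled $\Gamma(a)$. A query $z$ in round $i$ is answered by $G_i(V(z))\,\Gamma(a(z))$.

We couple the three runs using the same gate, the same sample points and one independent stream of fair bits. Each run evaluates its random function, $\gamma$ or $\Gamma$, only at points where its gate is open. Whenever it meets a new argument, it takes the next bit of the stream as the value. This gives each run its correct law.

*Comparison.* By Proposition 3, all sets $V(z)$ queried in the ideal run are regular, except with probability $2q\eta$. On this event, the negative run coincides with the ideal run.

The ideal run and the event of regularity are independent of $\Phi$ and the $\beta_l$. Condition on a regular ideal run. Let $Z$ consist of its samples and of its queries at which the gate is open, so that $|Z|\le q$.

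By regularity and (R3), every $z\in Z$ is within relative distance $1/20$ of $x^{a(z)}$. By (2), $\mathrm{Dec}(z)=\Phi^{\mathsf T}a(z)$ for all $z\in Z$, except with probability $qe^{-s/50}$. Two distinct elements of $F$ have the same image under $\Phi^{\mathsf T}$ with probability $2^{-d}$. So $\Phi^{\mathsf T}$ is injective on $\{a(z):z\in Z\}$, except with probability $q^22^{-d}$.

When neither exception occurs, two points of $Z$ have the same value of $\mathrm{Dec}$ exactly when they have the same value of $a$. By induction on the samples and queries, the positive run reads the stream exactly as the ideal run does, and the two coincide. Therefore
$$\frac17<2q\,e^{-t/(1800r^2)}+q\,e^{-s/50}+q^22^{-d}.$$
Since $s,d=\Omega(k)$ and $t=\Omega(k/r)$, the bound on $q$ follows. $\square$

### 5.4 Summary of the trade-off between rounds and cost

Together, the upper and lower bounds determine the number of rounds for every sufficiently large budget.

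**Corollary 1.** *There is an absolute constant $C_0$ such that, for every $q\ge(k/\varepsilon)^{C_0}$, the least number of rounds of a tester that has cost at most $q$ for all $n$ is*
$$\Theta\Big(1+\Big(\frac{k}{\log q}\Big)^{1/3}\Big).$$
*In particular, for fixed $\varepsilon$, a cost polynomial in $k$ is achievable in $O((k/\log k)^{1/3})$ rounds and requires $\Omega((k/\log k)^{1/3})$ rounds.*

*Proof.* Let $C$ be the constant of Theorem 1. Choose $C_0$ so that $C(k/\varepsilon)^6\le\sqrt q$, and take $r=\lceil(2Ck/\log_2q)^{1/3}\rceil$. Theorem 1 then gives a tester of cost at most $q$.

Conversely, a tester for $\varepsilon\le1/3$ is also a tester for $1/3$. Theorem 2 gives $q\ge c\,2^{ck/r^3}$, and hence $r^3=\Omega(k/\log q)$. $\square$

## 6 Discussion

The cube root has the same origin in both bounds. Distinguishing noise rates that differ by about $1/r$, with error probability $1/q$, takes about $r^2\log q$ features. The lower bound spends this many features on each of $r$ layers. The tester, in each round, either finds this many new relevant features or safely moves to the next noise level. Both arguments lead to $k\approx r^3\log q$.

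Theorem 2 shows that allowing the cost to be polynomial in $n$ does not reduce the order of the number of rounds, since $n=4k$ suffices. Theorem 3 shows that constraints between features are enough to cause the difficulty. One round suffices for the uniform distribution on the cube, whereas order $(k/\log k)^{1/3}$ rounds are needed for the uniform distribution on a known linear subspace.

Our results have some limits. The constants in the exponents do not match, and for $r=1$ the constant in [11] is better than ours. We have not optimized the polynomial factor in Theorem 1, so we do not determine the number of rounds needed for near-linear cost. Our tester has two-sided error, and we do not know whether one-sided error allows the same trade-off at a cost independent of $n$. Finally, Theorem 3 uses exponentially many features.

## 7 Conclusion

We determined how much adaptivity is needed to test whether a classifier depends on few features when the data distribution is arbitrary. With $r$ rounds, the cost is $2^{\Theta(k/r^3)}$ up to polynomial factors, which answers Bshouty's question. It would be interesting to know whether freezing noise levels also reduces the number of rounds needed to test other concise representations, such as small decision trees and DNF formulas.
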